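\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\knn}{\text{kNN}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\disc}{disc}

\title{Density and distances in random $k$-nearest neighbor graphs\\ with fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ points are sampled from an unknown density on an unknown compact $d$-dimensional manifold or domain, and that only their unweighted, undirected $k$-nearest neighbor graph is observed. We keep $k$ fixed as $n$ grows. We prove that if $d\ge3$ and $k\ge k_0(d)$, then the density and the geodesic distances can be recovered on the giant component, up to scale and in polynomial time. Earlier results need the directed graph and a degree that grows like a power of $n$. We also prove that for $d=2$ recovery is impossible for every fixed $k$, even from the directed graph: one cannot consistently test whether a density on the disc is uniform.
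\end{abstract}

\section{Introduction}

Many learning algorithms replace a sample by its unweighted $k$-nearest neighbor ($\knn$) graph, where $k$ is a constant that is not increased with the sample size. This paper determines whether the density and the geometry of the data survive this step.

\citet{AL12} showed that the obvious way to read the graph fails. Let the sample have density $p$ on a $d$-dimensional space $\Xcal$, and let $k$ grow a little faster than $\log n$. Then the shortest path distance converges to the distance with length element $p^{1/d}ds$. In this geometry the sample is uniform, whatever $p$ is. Indeed, a manifold with metric $g$ and density $p$ has the same limit distance and the same sampling measure as the manifold with metric $p^{2/d}g$ and constant density. This leaves two questions.

\medskip
1. \textbf{Density recovery:} Can $p$ be estimated from the adjacency matrix alone?

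2. \textbf{Distance recovery:} Can we compute, from the adjacency matrix alone, edge weights whose shortest path distance converges to the original distance on $\Xcal$?
\medskip

The first question was posed by \citet{LA13}, who proposed to sum local imbalances of directed edges along shortest paths. Their analysis needs $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. In the same range of $k$, \citet{HSJ15} answer both questions for directed graphs, under an equicontinuity hypothesis on the stationary distribution of the random walk. They also report good experimental results for $k=50$, far outside this range. \citet{TL14} study recovery by ordinal embedding, again with polynomially large $k$; see the discussion in \citet{AC17}.

For graphs of constant average degree, the closest work is by \citet{DGM26}. They prove that the giant component of an $\varepsilon$-graph on a \emph{uniform} sample converges to the underlying manifold. \citet{HJM26} recover distances from random graphs of growing degree whose edge probabilities are a function of the distance. The difficulty described above does not arise in these models, because their connection rule does not adapt to the density.

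We treat fixed $k$, and find that the answer depends on the dimension. (1) For $d\ge3$ and $k\ge k_0(d)$, both questions have a positive answer, even if the directions of the edges are discarded (Theorem~\ref{th:main} and Corollary~\ref{cor:weights}). (2) For $d=2$ and every fixed $k$, the density cannot be recovered, even if the directions are kept (Theorem~\ref{th:two}). For $d=1$ there is no giant component, and we do not consider this case.

A count explains the threshold. The graphs of the two models above differ in a fraction of order $n^{-1/d}$ of their edges, while averages over the graph fluctuate by $n^{-1/2}$. The signal exceeds the noise exactly when $d>2$. It is hard to use, however. To measure a directional derivative of $p$ at a vertex we need to know a direction there. This direction has to be inferred from the same graph, and any correlation between its error and the measurement causes a bias that can dwarf $n^{-1/d}$.

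Our main tool is a \emph{probe}: a random walk that moves almost straight, halves its step length at every step, and reads two vertex degrees when it stops. A probe never looks far ahead, so it ends in a region that played no part in steering it. We show in Section~\ref{sec:probe} that it forgets the part of the graph where it started faster than any power of its length, but remembers its direction. Its mean reading is therefore a universal constant plus a universal multiple of a directional derivative of $\log p$. Probes are steered by shortest path distances, which we study first.

\section{Basic definitions}

Let $\Xcal$ be a compact connected smooth Riemannian manifold of dimension $d\ge2$, with smooth and possibly empty boundary. Smooth bounded domains in $\R^d$ are included. The points $X_1,\dots,X_n$ are i.i.d.\ with a positive $C^2$ density $p$. Neighbors are ranked by geodesic distance or, if $\Xcal$ is a submanifold of a Euclidean space, by Euclidean distance. The directed $\knn$ graph has an edge from each point to its $k$ nearest neighbors. Forgetting the directions gives the graph $G_n$. We write $D$ for the shortest path distance in an undirected graph, and call its edges hops. Dilating $\Xcal$ does not change $G_n$, so for the positive results we fix the scale by $\max p=1$.

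For a positive function $f$, let $D_f(x,y)$ be the infimum of $\int f\,ds$ over curves from $x$ to $y$. With $\eta_d$ the volume of the unit ball, put
\[
q=p^{1/d},\qquad \kappa=k/\eta_d,\qquad r=(\kappa/n)^{1/d},\qquad D_*=D_q/r .
\]
In proofs, lengths on $\Xcal$ are measured in $D_*$, so that edges have length about $1$. The \emph{depth} of a point is its $D_*$-distance to the boundary. The \emph{chart at $o$} consists of normal coordinates at $o$, multiplied by $q(o)/r$. On a ball of radius $s=o(1/r)$ in this chart, away from the boundary, the measure $np\,d\mathrm{vol}$ has density
\begin{equation}\label{eq:chart}
\kappa\bigl(1+\gamma_o\cdot z+O(r^2s^2)\bigr).
\end{equation}
Here $\gamma_o=O(r)$ is the gradient of $\log p$ at $o$ in the chart. On this ball the ranking distance is proportional to $|z-z'|(1+O(r^2s^2))$, and $D_*(z,z')=|z-z'|(1+O(rs))$.

The local model is the \emph{homogeneous graph}: the undirected $\knn$ graph of a Poisson process $\Pcal$ of intensity $\kappa$ on $\R^d$. We always allow up to ten deterministic points to be added to a Poisson process. We use two standard facts \citep{LP17}. By the Mecke formula, the expectation of a sum over tuples of distinct points is an integral over tuples that are added to the process. And if $L$ is the likelihood ratio of intensity $\kappa(1+h)$ to intensity $\kappa$, then
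\begin{equation}\label{eq:lr}
\E L^2=e^{v},\qquad \E\Bigl(L-1-\int h\,(d\Pcal-\kappa\,dz)\Bigr)^2=e^v-1-v,\qquad v=\kappa\int h^2 .
\end{equation}

Each statement comes with a large \emph{scale} $\ell$, and we put $w=\log^2\ell$. On $\Xcal$ the scale is $n$. We write $A\lesssim B$ for $A\le Cw^CB$. A number is \emph{negligible} if it is $O(\ell^{-K})$ for every $K$, and a random variable is negligible if all its $L^m$ norms are. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Constants in statements on homogeneous graphs \emph{do not depend on $k$}. On $\Xcal$, multiplicative constants may depend on $\Xcal$, $p$ and $k$, but exponents depend only on $d$.

A vertex is \emph{anchored} if a path joins it to a vertex at distance at least $w$. This is a local substitute for membership in the giant component.

\section{Shortest paths for fixed $k$}

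For large fixed $k$ the homogeneous graph percolates \citep{HM96}, although a positive fraction of its vertices lie in small components. On the giant component the limit found by \citet{AL12} persists, up to a constant factor. We need this in a local and quantitative form.

\begin{theorem}[Shortest paths for fixed $k$]\label{th:sp}
There are $k_1(d)$ and $C_0(d)$, and for $k\ge k_1$ a constant $\mu=\mu(k,d)\in[0.99,1.01]$, with the following property. Fix $\delta>0$. W.o.p.,
\[
D(a,b)=\mu D_*(a,b)+O\bigl(s^{3/4}+s(rs)^{1/(2d)}\bigr),\qquad s=\max\{D_*(a,b),r^{-\delta}\},
\]
for all anchored vertices $a,b$ of $G_n$ such that $s\le r^{\delta-1}$ and $a$ has depth at least $sw^{C_0}$. The same holds for a Poisson sample of intensity $np$.
\end{theorem}

The proof uses standard methods of first-passage percolation: resampling as in \citet{Ke93}, and rotation invariance as in \citet{HN01}. We begin with two lemmas.

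\begin{lemma}[Regularity]\label{lem:reg}
For $k\ge k_1(d)$, w.o.p.\ the homogeneous graph is \emph{regular} in $B(0,\ell^3)$, meaning that in this region:
\begin{enumerate}
\item[(R1)] every ball of radius $w/2$ has more than $k$ points, and every unit ball has at most $kw$;
\item[(R2)] every ball of radius $w$ has at least $ck$ anchored vertices;
\item[(R3)] anchored vertices satisfy $D(a,b)\lesssim1+|a-b|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(R1) follows from Chernoff bounds. It implies that the edges at a vertex $v$ are shorter than $w/2$ and are determined by the points in $B(v,w)$.

Tile space by cubes of diameter $1/10$. Call a cube typical if its number of points is within $10\%$ of the mean. Call it open if all cubes within distance $10$ are typical, and closed otherwise. A vertex within distance $5$ of an open cube is adjacent to all points within distance $1/2$ of it, since there are fewer than $k$ of them. An edge whose segment meets an open cube is shorter than $2$. Otherwise the $\knn$ ball of one endpoint would contain a ball of radius $2$ meeting that cube, and such a ball has more than $k+1$ points. So the endpoints of such an edge are $O(1)$ hops from the points of the cube.

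The states of the cubes have finite range of dependence, and a cube is closed with probability tending to $0$ as $k\to\infty$. By counting paths, w.o.p.\ every cluster of touching closed cubes in $B(0,2\ell^3)$ has diameter below $w/10$. Let $F$ be the union of these clusters and their holes. The components of $F$ have diameter below $w/10$. The exterior boundary of each is a connected set of open cubes outside $F$ \citep{DP96,Ti13}. Rerouting a straight path of cubes along these boundaries joins any two cubes outside $F$, at distance $s$, by $\lesssim1+s$ hops. Every ball of radius $w$ contains a cube outside $F$, which gives (R2).

Let $a$ be anchored. Take a shortest path from $a$ to an endpoint of an edge that meets a cube outside $F$. Unless it is trivial, it stays in one component of $F$. The neighborhoods of every third vertex on it are disjoint, have at least $k$ points each, and lie in $B(a,w)$. By (R1) the path has $\lesssim1$ hops. This gives (R3).
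\end{proof}

In a regular region the anchored vertices are those of a single component. So w.o.p.\ the notion is the same for polynomially related scales. Whether $v$ is anchored is determined by the points in $B(v,2w)$. The proof only compares volumes of balls of radius $O(w)$, so it also applies in the charts of $\Xcal$. There (R2) and (R3) hold at depth at least $w^C$, and (R1) holds up to the boundary.

\begin{lemma}[Rerouting]\label{lem:reroute}
Let $G,G'$ be regular. Call a unit cube changed if it contains a vertex that belongs to only one of the graphs, or has different neighbors in them. Suppose that a shortest path of $G$ between anchored vertices $a,b$ passes within distance $2w$ of $N$ changed cubes. If $a',b'$ are anchored in $G'$ and within distance $2w$ of $a,b$, then $D'(a',b')-D(a,b)\lesssim1+N$.
\end{lemma}

\begin{proof}
By (R3), the path has $\lesssim1$ vertices within distance $2w$ of any one cube. All vertices of the path that are farther from the changed cubes keep their edges and remain anchored in $G'$. Replace each stretch of $m$ other vertices, and the two ends, by a path of $G'$ with $\lesssim1+m$ hops, using (R3).
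\end{proof}

\begin{proposition}[The homogeneous case]\label{pr:flat}
For $k\ge k_1(d)$ there is $\mu=\mu(k,d)$ such that w.o.p.\ all anchored $a,b\in B(0,\ell^2)$ satisfy
\begin{equation}\label{eq:flat}
\bigl|D(a,b)-\mu|a-b|\bigr|\le\max\{|a-b|,\ell^{1/4}\}^{3/4}.
\end{equation}
Moreover $\mu\to1$ as $k\to\infty$.
\end{proposition}

\begin{proof}
For points $a,b\in\R^d$ at distance $s$, work at scale $s$ with the graph on $\Pcal\cap B(a,2s^3)$. Let $T$ be the distance between the anchored vertices nearest to $a$ and $b$, truncated at $s^2$. By isotropy $\E T=m(s)$ depends only on $s$. Let $T_i$ be the value after resampling the $i$-th unit cube, and let $\E'$ integrate over the resampled points. Theorems 2 and 4 of \citet{BBLM05}, applied to $-T$, give for $h\ge2$
\[
\|T-\E T\|_h\le C_h\Bigl(\Bigl\|\sum_i\E'(T_i-T)_+^2\Bigr\|_{h/2}^{1/2}+\bigl\|\max_i(T_i-T)_+\bigr\|_h\Bigr).
\]
If both graphs are regular, then $T_i-T\lesssim1$ by Lemma~\ref{lem:reroute}. Moreover $T_i\le T$ unless the cube is within distance $5w$ of a fixed shortest path, and there are $\lesssim s$ such cubes. Hence $\|T-m(s)\|_h\lesssim\sqrt s$ for every $h$. By (R3), $|m(s)-m(s')|\lesssim1+|s-s'|$ for $s'\asymp s$. Markov's inequality, a union bound over lattice points and (R3) now show that w.o.p.
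\begin{equation}\label{eq:conc}
D(a,b)=m(|a-b|)+O(s^{0.6})
\end{equation}
for all anchored pairs with $|a-b|\asymp s$ in any region of polynomial size. By Lemma~\ref{lem:reroute}, added points do not affect this.

Let $t,t'\in[s,4s]$. The triangle inequality gives $m(t+t')\le m(t)+m(t')+O(s^{0.6})$. Conversely, a shortest path over distance $t+t'$ contains a vertex at distance $t+O(w)$ from its start, followed by one at distance $t'+O(w)$ from its end. So \eqref{eq:conc} gives $m(t+t')=m(t)+m(t')+O(s^{0.6})$. It follows that $\phi(t)=\lim_i2^{-i}m(2^it)$ exists, that $m(t)=\phi(t)+O(t^{0.6})$, and that $\phi$ is locally midpoint-affine with $\phi(2t)=2\phi(t)$. Being nonnegative, it is linear: $\phi(t)=\mu t$. This proves \eqref{eq:flat} for $|a-b|\ge\ell^{1/8}$, and (R3) covers smaller distances.

As $k\to\infty$, the points become dense and the $\knn$ radii tend to $1$, uniformly on bounded sets. So $m(s)\to\lceil s\rceil$ for fixed non-integer $s$. Since $m(s)=\mu s+O(s^{0.6})$ uniformly in $k$, we get $\mu\to1$.
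\end{proof}

We enlarge $k_1$ so that $\mu\in[0.99,1.01]$. A regular configuration satisfying \eqref{eq:flat} is called \emph{good}.

\begin{proof}[Proof of Theorem~\ref{th:sp}]
A Poisson sample has exactly $n$ points with probability of order $n^{-1/2}$. So it suffices to treat the Poisson sample and, by the Mecke formula, one pair of added points $a,b$. In the chart at $a$, couple the sample maximally with $\Pcal$ on a ball of radius $sw^C$. By (R1) and (R3), this ball w.o.p.\ contains the shortest paths of both graphs.

Under (R1), a cube can be changed only if, within distance $2w$ of it, there is an uncoupled point or a triple $v,z,z'$ with $\bigl||v-z|/|v-z'|-1\bigr|\lesssim rs$. Away from the added points, these events have probability $\lesssim rs$ and range of dependence $O(w)$. Split the cubes into $\lesssim1$ families of independent ones. Chernoff's bound shows that w.o.p.\ each block of side $(rs)^{-1/d}$ contains $\lesssim1$ changed cubes. A shortest path in either graph comes near $\lesssim1+s(rs)^{1/d}$ blocks. Now apply Lemma~\ref{lem:reroute} in both directions, and Proposition~\ref{pr:flat} at scale $s$.
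\end{proof}

\section{Probes in homogeneous graphs}\label{sec:probe}

Put $\ell_j=2^j$, $\theta_j=\ell_j^{-1/8}$ and $\Delta(v)=(\deg v-k)/\sqrt k$. The constants $j_0,t_1,t_2$ in the next definition depend only on $d$. They are chosen in Lemma~\ref{lem:signal}.

\begin{definition}[Probe]
A probe at level $j\ge j_0$ has a state $(y,x)$, which is a pair of vertices. It picks $z$ uniformly from
\[
\Lambda_j(y,x)=\{z:\ D(x,z)\le\ell_j,\ \ D(y,z)\ge D(y,x)+(1-\theta_j)\ell_j\}
\]
and passes to the state $(x,z)$ at level $j-1$. At level $j_0-1$ it makes a last such move, using the set $\{z:D(x,z)=4,\ D(y,z)\ge D(y,x)+3\}$. In its final state $(y,x)$ it reads
\[
A(y,x)=\one\{\Delta(y)>t_1\}\,\min\{\Delta(x),t_2\}/t_2\ \in[0,1].
\]
The reading is $0$ if one of the sets is empty or if initially $D(y,x)>3\ell_j$. We write $Q_j(y,x)$ for the expected reading, given the graph, of a probe started from $(y,x)$ at level $j$.
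\end{definition}

The number $Q_j(y,x)$ depends only on the graph within $O(\ell_j)$ hops of $x$. It can be computed in polynomial time by recursion on $j$.

Let $\lambda_j=\ell_j/\mu$. A pair of points $(y,x)$ is \emph{$j$-admissible} if $\bigl||x-y|-2\lambda_j\bigr|\le3\theta_j\ell_j$. Its direction is $u=(x-y)/|x-y|$. A probe started from such a pair ends near $2x-y$, and we define its \emph{target} as
\[
U=U(y,x)=B\bigl(2x-y,\tfrac34|x-y|\bigr).
\]
The operator $\E_U$ integrates over the Poisson points in $U$ and keeps all other points fixed. By \eqref{eq:lr}, the first-order effects of raising and of tilting the intensity in $U$ are described by
\[
N_U=k^{-1/2}\int_U(d\Pcal-\kappa\,dz),\qquad \Sigma_U=k^{-1/2}\int_U(z-x)\,(d\Pcal-\kappa\,dz).
\]

\begin{theorem}[A probe remembers only its direction]\label{th:probe}
For $d\ge2$ and $k\ge k_0(d)$ there are constants $\alpha$ and $\beta>0$, depending only on $k$ and $d$, with the following property. Let $j$ be even, let $(y,x)$ be $j$-admissible, and add $x,y$ to $\Pcal$. For every $K$, w.o.p.\ at scale $\ell_j$, if $x$ and $y$ are anchored then
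\[
|\E_UQ_j(y,x)-\alpha|\le\ell_j^{-K},\qquad \bigl|\E_U[Q_j(y,x)\Sigma_U]-\beta u\bigr|\le\ell_j^{-1/30}.
\]
\end{theorem}

Both expectations are conditional on everything outside the target. So the starting pair may be selected by any rule that does not look into $U$. The superpolynomial rate will allow very short probes whose bias is still far below $r$.

We prepare the proof with the geometry of one step. The idealized version of $\Lambda_i(y,x)$ is
\[
\Gamma_i(x,u)=\{z:\ |z-x|\le\lambda_i,\ \ |z-x+2\lambda_iu|\ge(3-\theta_i)\lambda_i\}.
\]
It lies near $x+\lambda_iu$, has thickness of order $\theta_i\ell_i$ along $u$, and has width of order $\sqrt{\theta_i}\,\ell_i$.

\begin{lemma}[One step]\label{lem:step}
Let $j$ be large and $j/2\le i\le j$. Let the configuration be good at scale $\ell_j$, and let $(y,x)$ be an $i$-admissible pair of anchored vertices within distance $O(\ell_j)$ of the origin.
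\begin{enumerate}
\item For $z\in\Lambda_i\cup\Gamma_i$, the pair $(x,z)$ is $(i-1)$-admissible and has direction $u+O(\sqrt{\theta_i})$.
\item The uniform distributions on $\Lambda_i$ and on the anchored vertices of $\Gamma_i$ have total variation distance $\lesssim\theta_i$. Both give each vertex mass $\lesssim1/(\kappa|\Gamma_i|)$, and both are supported in a deterministic set of volume $O(|\Gamma_i|)$.
\item $\Lambda_i$ is the same in every good configuration that has the same points within distance $\ell_i/100$ of the segment $[y,x+\lambda_iu]$.
\end{enumerate}
\end{lemma}

\begin{proof}
All vertices of $\Lambda_i$ are anchored. By \eqref{eq:flat}, replacing $D$ by $\mu|\cdot|$ in the two defining inequalities causes errors $O(\ell_i^{3/4})=O(\theta_i^2\ell_i)$. The relevant points $z$ are thus within distance $O(\sqrt{\theta_i}\ell_i)$ of $x+\lambda_iu$. For these $z$, moving $y$ along the axis to $x-2\lambda_iu$ changes $|z-y|-|x-y|$ by $O(\theta_i)\cdot O(\theta_i\ell_i)$. So $\Lambda_i$ is sandwiched between the anchored vertices of two sets obtained by shifting the faces of $\Gamma_i$ by $O(\theta_i^2\ell_i)$. Their difference has volume $O(\theta_i|\Gamma_i|)$. This gives part 1, and with (R1) and (R2) it gives part 2.

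By \eqref{eq:flat} again, in either configuration all shortest paths between $y$, $x$ and such a $z$ stay within distance $o(\ell_i)$ of the segment. The two graphs agree there, which gives part 3.
\end{proof}

Now fix a $j$-admissible pair with $x$ at the origin. We work on the event that $x,y$ are anchored, which w.o.p.\ is unaffected by resampling $U$. Let $\pi(x',x'')$ be the probability, given the graph, that the state after two moves is $(x',x'')$. Define $\pi^\circ$ in the same way, with each $\Lambda_i$ replaced by the anchored vertices of $\Gamma_i$. Set both to zero if the configuration is not good. Write $U'=U(x',x'')$, and $u'$ for the direction of $(x',x'')$.

Up to $o(\ell_j)$, the points $x'$ and $x''$ are at $\lambda_ju$ and $1.5\lambda_ju$. The balls $U$ and $U'$ are centered at $2\lambda_ju$ and have radii $1.5\lambda_j$ and $0.375\lambda_j$. So $x',x''\in U$ and $U'\subset U$. By part 3 of the lemma, resampling $U'$ w.o.p.\ does not change $\pi(x',x'')$. The Mecke formula in $U$ and the identity $\E_U=\E_U\E_{U'}$ therefore give
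\begin{equation}\label{eq:exchange}
\E_U\sum\pi(x',x'')F(x',x'')=\E_U\sum\pi(x',x'')\,\E_{U'}F(x',x'')+\text{negligible}
\end{equation}
whenever the moments of $F$ are polynomial in $\ell_j$. Part 2 of the lemma makes the error uniform in $k$.

Call a function of the pair and the configuration \emph{local} at level $j$ if it is bounded by a polynomial in $\ell_j$, and changes negligibly when we resample the points, or add or remove deterministic points, at distance more than $\ell_j/10$ from $[y,2x-y]$. The function $Q_j$ is local: Lemma~\ref{lem:step} controls the probe down to level $j/2$, and after that it inspects only $O(\sqrt{\ell_j})$ hops. Hence
\[
R_j=\E_UQ_j,\qquad N_j=\E_U[Q_jN_U],\qquad C_j=\E_U[Q_j\Sigma_U]
\]
are local too. Fix $m\ge2$. Let $\|F\|_j$ be the supremum, over $j$-admissible pairs, of the $L^m$ norm of $\one\{x,y\text{ anchored}\}F(y,x)$. Finally put $\Tcal F(y,x)=\E_U\sum\pi(x',x'')F(x',x'')$.

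\begin{lemma}[Contraction]\label{lem:contract}
Let $F$ be local at level $j-2$, scalar, and invariant under isometries of $\R^d$. Then there is a number $\bar F$, not depending on $m$, such that, up to negligible terms,
\[
\|\Tcal F-\bar F\|_j\lesssim\theta_j^{1/2}\|F\|_{j-2},\qquad|\bar F|\lesssim\|F\|_{j-2}.
\]
If $F$ is vector valued and equivariant, the same holds with $\Tcal F-\bar Fu$ on the left.
\end{lemma}

\begin{proof}
By part 2 of Lemma~\ref{lem:step} and the Mecke formula, $\E\sum(\pi+\pi^\circ)|F|^m\lesssim\|F\|_{j-2}^m$ up to a negligible term. Here locality lets us remove the added points $x,y$. Also $\sum|\pi-\pi^\circ|\lesssim\theta_j$. H\"older's inequality gives
\[
\Bigl|\E_U\sum(\pi-\pi^\circ)F\Bigr|\le\Bigl(\E_U\sum|\pi-\pi^\circ|\Bigr)^{1-1/m}\Bigl(\E_U\sum(\pi+\pi^\circ)|F|^m\Bigr)^{1/m},
\]
and the $L^m$ norm of the right side is $\lesssim\theta_j^{1/2}\|F\|_{j-2}$.

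Up to a negligible error, $\sum\pi^\circ F$ depends only on the points in $U$. So $\E_U\sum\pi^\circ F$ equals its unconditional mean, up to a negligible error. We may compute this mean without the added points $x,y$. It then depends on the pair only through $(x,u)$. By isotropy it is a constant $\bar F$ in the scalar case, and of the form $\bar Fu$ in the vector case. The first estimate of the proof bounds $\bar F$.
\end{proof}

\begin{proposition}[Forgetting]\label{pr:forget}
For $k\ge k_1$ there are $\alpha\in[0,1]$ and $\beta=O(1)$ such that, for even $j$, $\|R_j-\alpha\|_j$ is negligible and $\|C_j-\beta u\|_j=O(\ell_j^{-1/25})$. These bounds are uniform in $k$.
\end{proposition}

\begin{proof}
\emph{The mean.} W.o.p.\ $Q_j=\sum\pi Q_{j-2}$. So \eqref{eq:exchange} gives $R_j=\Tcal R_{j-2}$ up to a negligible term, and likewise $\Tcal1=1$. Start with $\alpha_j=0$ at a fixed level, apply Lemma~\ref{lem:contract} to $F=R_{j-2}-\alpha_{j-2}$, and set $\alpha_j=\alpha_{j-2}+\bar F\in[0,1]$. The numbers $e_j=\|R_j-\alpha_j\|_j\le1$ satisfy, up to negligible terms,
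\[
e_j\lesssim\ell_j^{-1/16}e_{j-2},\qquad|\alpha_j-\alpha_{j-2}|\lesssim e_{j-2}.
\]
Iterating the first bound $20K$ times gives $e_j=O(\ell_j^{-K})$. Thus $\alpha_j$ converges to some $\alpha$, with negligible error.

\emph{Raising the intensity has no effect.} The argument so far works equally well with $4$ in place of $3$ in the definition of admissibility. Let $\tau=\ell_j^{-K}k^{-1/2}$ with $K>d$, and let $\E^\tau_U$ refer to intensity $(1+\tau)\kappa$. That process is a dilate of $\Pcal$, and dilation does not change the graph. Hence $\E_U^\tau Q_j-\alpha$ is negligible at intensity $(1+\tau)\kappa$, with the \emph{same} $\alpha$. It is negligible at intensity $\kappa$ as well. Indeed $Q_j$ is w.o.p.\ determined by the points in $B(x,\ell_j^2)$, where the likelihood ratio has bounded second moment by \eqref{eq:lr}. On the other hand, \eqref{eq:lr} in $U$ gives
\[
\E_U^\tau Q_j-\E_UQ_j=\ell_j^{-K}N_j+O(\ell_j^{d-2K}).
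\]
So $\|N_j\|_j=O(\ell_j^{d-K})$ for every $K$.

\emph{The response to a tilt.} Write $\Sigma_U=\Sigma_{U'}+(x''-x)N_{U'}+Y$, where $Y$ depends only on the points outside $U'$. Since $\E_U\Sigma_U=0$, we may subtract $\alpha$ from $Q_j$ in the definition of $C_j$. Then \eqref{eq:exchange} gives
\[
C_j=\Tcal C_{j-2}+\E_U\sum\pi\,\bigl[(x''-x)N_{j-2}+Y\,(R_{j-2}-\alpha)\bigr]+\text{negligible}.
\]
The middle term is negligible by the first two steps. Start with $\beta_j=0$ at a fixed level, apply Lemma~\ref{lem:contract} to $F=C_{j-2}-\beta_{j-2}u'$, and set $\beta_j=\beta_{j-2}+\bar F$. As $u'=u+O(\theta_j^{1/2})$, the numbers $f_j=\|C_j-\beta_ju\|_j$ satisfy
\[
f_j\lesssim\ell_j^{-1/16}(f_{j-2}+|\beta_{j-2}|),\qquad|\beta_j-\beta_{j-2}|\lesssim f_{j-2},
\]
up to negligible multiples of $1+|\beta_{j-2}|$. So $M_j=1+|\beta_j|+\ell_j^{1/20}f_j$ obeys $M_j\le(1+C\ell_j^{-c})M_{j-2}$. At the starting level $M_j$ is bounded uniformly in $k$, because $\E|\Sigma_U|^2=O(\ell_j^{d+2})$. Hence $M_j=O(1)$. This gives $f_j=O(\ell_j^{-1/20})$, and $\beta_j$ converges to some $\beta$ with error $\lesssim\ell_j^{-1/20}$.
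\end{proof}

It remains to show that $\beta\neq0$, that is, that undirected degrees respond to a tilt at all.

\begin{lemma}[The signal is positive]\label{lem:signal}
One can choose $j_0,t_1,t_2$ and $c_0>0$, depending only on $d$, so that for every large fixed $j$ and $|x-y|=2\ell_j-\frac12$,
\[
\liminf_{k\to\infty}\ u\cdot\E[Q_j(y,x)\Sigma_U]\ge c_0 .
\]
\end{lemma}

\begin{proof}
\emph{The trajectory.} Let $k\to\infty$. On bounded sets, with probability tending to one, $D(a,b)=\lceil|a-b|\rceil$ unless $|a-b|$ is within $o(1)$ of an integer. So the conditional law of the trajectory, given the configuration, converges to a deterministic law. Under this law each move is uniform on the set defined with $\lceil|\cdot|\rceil$ in place of $D$. The move at level $i$ turns the direction by $O(\sqrt{\theta_i})$. Choose $j_0$ so that these angles sum to at most $1/10$.

Consider the last move, from $(a,b)$ to $(b,z)$, and let $e$ be the direction of $(a,b)$. It satisfies $3<|z-b|\le4$ and $|z-a|-|b-a|>2$. So for large $j_0$ its angle with $e$ has cosine at least $0.49$. All $z$ with $3.2\le|z-b|\le3.8$ and $e\cdot(z-b)>3$ are allowed. Hence the final direction $u_f$ satisfies $u\cdot u_f\ge1/3$, and the final length $s$ lies in $[3.2,3.8]$ with probability at least some $c_1(d)>0$. For large $j$ the final pair is far inside $U$.

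\emph{The degrees.} Let $Z_k(z)=k^{-1/2}(\#(\Pcal\cap B(z,1))-k)$. By the central limit theorem for empirical processes indexed by balls, $(Z_k,\Sigma_U)$ converges locally uniformly in law to a Gaussian pair $(Z,\Sigma)$ with $Z$ continuous. The covariance of $Z$ at distance $s$ is $\varrho(s)$, the fraction of a unit ball that is covered by a unit ball at distance $s$. By the same theorem, the $\knn$ radius of $v$ is $\rho_v=1-(Z_k(v)+o(1))/(d\sqrt k)$, uniformly in $v$. Now
\[
\deg v-k=\#\{z:\rho_v<|z-v|\le\rho_z\}.
\]
Split the directions around $v$ into finitely many small cells. By Chernoff bounds, the counts in the resulting shell sectors of width at most $k^{-0.4}$ are within $o(\sqrt k)$ of their means, uniformly. Therefore $\Delta(v)=\avg_e(Z_k(v)-Z_k(v+e))_++o(1)$ uniformly, in probability, where $\avg_e$ averages over unit vectors.

In the limit we may thus take $\Delta(v)=\avg_eV_e(v)_+$ with $V_e(v)=Z(v)-Z(v+e)$. Choose $t_1$ not to be an atom of this variable. By uniform integrability,
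\begin{equation}\label{eq:limit}
\E[Q_j\Sigma_U]\to\E[\psi(s)u_f],\qquad\text{where }\ \E[A(a,b)\Sigma]=\psi(|b-a|)\,\frac{b-a}{|b-a|}.
\end{equation}
For $v$ far inside $U$ we have $\Cov(V_e(v),\Sigma)=-e$. Only these covariances enter $\psi$. So $\psi$ does not depend on $j$, and we may compute it with $\Sigma$ taken over $B(b,7)$ and centered at $b$.

\emph{The sign.} Let $|b-a|=s\in(3,4)$ and $\bar V=\avg_eV_e(a)$. This variable is independent of $\Sigma$. Gaussian integration by parts gives
\begin{equation}\label{eq:sign}
\E[\Delta(b)\Sigma\mid\bar V>t]=-\avg_e\ e\,\bigl(\Prob(V_e(b)>0\mid\bar V>t)-\tfrac12\bigr).
\end{equation}
Since $s>3$, we have $\Cov(\bar V,V_e(b))=\avg_{e'}\varrho(|b+e-a-e'|)\ge0$. This is positive exactly when $|b+e-a|<3$, which forces $e\cdot(b-a)<0$. So \eqref{eq:sign} is a positive multiple of $b-a$. Its length is bounded below uniformly in $t\ge0$ and $s\in[3.2,3.8]$.

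We now replace $\bar V$ by $\Delta(a)$. We have $\Delta(a)\ge\bar V$, with equality unless some $V_e(a)$ is negative. The covariances $\Cov(V_e(a),V_{e'}(a))=1-2\varrho(1)+\varrho(|e-e'|)$ are all positive, because $\varrho(1)<1/2$ for $d\ge2$. So among functions $0\le\phi\le1$, the variance of $\avg_e\phi(e)V_e(a)$ attains its maximum $\sigma^2=\operatorname{Var}\bar V$ only at $\phi=1$.

Suppose that a continuous function $V$ has Cameron--Martin norm at most $1/\sigma$ and $\avg_e(V_e)_+\ge1$. Apply Cauchy--Schwarz with $\phi=\one\{V>0\}$. Equality must hold, so $\phi=1$ and $V$ is proportional to $e\mapsto\Cov(V_e(a),\bar V)=\sigma^2$. Thus $V\equiv1$. The closed set $\{\avg_e(V_e)_+\ge1,\ \min_eV_e\le0\}$ therefore misses the compact Cameron--Martin ball of radius $1/\sigma$. The large deviation upper bound for Gaussian measures \citep{DS89} yields, for some $c>0$ and large $t$,
\[
\Prob(\Delta(a)>t\ge\bar V)\le\Prob(\bar V>t)^{1+c}.
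\]
By H\"older's inequality, this event contributes $o(\Prob(\bar V>t))$ to the expectation of $\Delta(b)|\Sigma|$, uniformly in $s$.

Choose $t_1$ large and then $t_2$ large. For some $\psi_0>0$ we get $\psi\ge\psi_0$ on $[3.2,3.8]$ and $\psi\ge-c_1\psi_0/6$ on $(3,4)$. Then \eqref{eq:limit} gives the claim with $c_0=c_1\psi_0/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:probe}]
The two estimates follow from Proposition~\ref{pr:forget} and Markov's inequality, since $m$ was arbitrary. For fixed $j$ and $k\to\infty$, the pair in Lemma~\ref{lem:signal} becomes admissible, and it is anchored with probability tending to one. Proposition~\ref{pr:forget} is uniform in $k$, so $\liminf_k\beta\ge c_0-C\ell_j^{-1/25}$. This is positive for large $j$.
\end{proof}

\section{Density recovery in dimension at least three}

\begin{theorem}[Recovery for fixed $k$]\label{th:main}
Let $d\ge3$ and $k\ge k_0(d)$. There are $c=c(d)>0$ and a polynomial-time algorithm, depending only on $k$ and $d$, that maps the adjacency matrix of $G_n$ to a set of vertices $\hat V$ and numbers $\hat p(v)$, $v\in\hat V$, with the following property. For every $\Xcal$ and $p$, scaled so that $\max p=1$, with probability $1-O(n^{-c})$:
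\begin{enumerate}
\item $\hat V$ contains all vertices of the largest component at geodesic distance at least $n^{-c}$ from the boundary, and every point of $\Xcal$ is within geodesic distance $n^{-c}$ of $\hat V$;
\item $\max_{v\in\hat V}|\hat p(v)-p(v)|\le n^{-c}$.
\end{enumerate}
\end{theorem}

The algorithm knows nothing about $\Xcal$ except its dimension. It uses the two universal constants $\mu$ and $\beta$. It estimates increments of $\log p$ between nearby landmarks and adds them up along chains; this last idea is from \citet{LA13}.

Fix a small $\delta=\delta(d)>0$ and a much smaller $\nu=\nu(d)>0$. Choose an even $j$ with $\ell=\ell_j\in[r^{-\delta},4r^{-\delta}]$, and set
\[
H=\lceil r^{\nu-1}\rceil,\qquad\varepsilon=r^{\nu/(8d)}.
\]
We take $\delta$ and $\nu$ so small that $\varepsilon^2\gg\ell^{-1/5}$, and that the finitely many powers $\ell^C$ and $r^{-C\nu}$ below are at most $r^{-1/100}$. We keep $w=\log^2n$. On $\Xcal$, admissibility, direction and target of a pair $(y,x)$ refer to the chart at $x$.

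\begin{lemma}[Mean reading on $\Xcal$]\label{lem:mean}
Add a $j$-admissible pair $(y,x)$ of depth at least $\ell^3$ to a Poisson sample of intensity $np$, and let $\E_U$ refer to this process. If $x,y$ are anchored, then
\[
\bigl|\E_UQ_j(y,x)-\alpha-\sqrt k\,\beta\,\gamma_x\cdot u\bigr|\le Cr\ell^{-1/30}+\xi(y,x),
\]
where $\xi\ge0$ and $\E\,\xi=O(r^2\ell^C)$.
\end{lemma}

\begin{proof}
W.o.p.\ $Q_j$ is determined by the points in $B(x,\ell^2)$. The true ranking and the Euclidean ranking of the chart differ there only if $|v-z|/|v-z'|=1+O(r^2\ell^4)$ for three distinct points. This has probability $O(r^2\ell^C)$, so we may use the Euclidean graph. By \eqref{eq:chart} and \eqref{eq:lr}, the likelihood ratio to $\Pcal$ in $U$ is $1+\sqrt k\,\gamma_x\cdot\Sigma_U$, up to an error $O(r^2\ell^C)$ in $L^2$. So the conditional mean is $R_j+\sqrt k\,\gamma_x\cdot C_j+O(r^2\ell^C)$. Apply Theorem~\ref{th:probe} with $K=2/\delta$. Its exceptional event remains negligible, because the likelihood ratio on $B(x,\ell^2)$ has bounded second moment.
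\end{proof}

Call two vertices $a,a'$ \emph{linked} if $H/2\le D(a,a')\le H$. For such a pair, let $\mathcal S(a,a')$ be the set of pairs $(y,x)$ with
\[
D(a',x)\le H,\qquad D(a,x)\ge D(a,a')+(1-\varepsilon)H,
\]
and with $y$ lying $2\ell$ hops before $x$ on some shortest path from $a'$ to $x$. Let $S(a,a')$ be the average of $Q_j$ over $\mathcal S(a,a')$, or $0$ if this set is empty. Our estimate of the increment is
\[
I(a,a')=\frac{D(a,a')}{2\sqrt k\,\beta\mu}\,\bigl(S(a,a')-S(a',a)\bigr).
\]

\begin{proposition}[Estimating an increment]\label{pr:increment}
Let $d\ge3$. Condition on $X_1=a$ and $X_2=a'$, both of depth at least $r^{\nu/2-1}/2$. With probability $1-O(r^{1/3})$, if $a,a'$ are anchored and linked then
\[
I(a,a')=\log p(a')-\log p(a)+O(r^{1+c}H).
\]
\end{proposition}

\begin{proof}
Under (R1), the event is determined by the points within distance $Hw^2$ of $a$. This ball has probability mass $m=o(1)$. The likelihood ratio of the remaining $n-2$ points to a Poisson sample of intensity $np$, both restricted to the ball, is at most
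\[
\max_i\Prob(\mathrm{Poi}(n(1-m))=i)\big/\Prob(\mathrm{Poi}(n)=n-2)=O(1).
\]
So we may use the Poisson sample with $a,a'$ added. Work in the chart at $a$, and let $e=(a'-a)/|a'-a|$. By Theorem~\ref{th:sp}, w.o.p.\ all anchored $z,z'$ in the ball satisfy
\begin{equation}\label{eq:meso}
\bigl|D(z,z')-\mu|z-z'|\bigr|\le\varepsilon^2\max\{|z-z'|,\ell\}.
\end{equation}

\emph{Shortest paths arrive straight.} We use the dyadic argument of \citet{Ne95}. Let $x$ be anchored and within distance $\varepsilon^{1/4}H$ of $a'+He/\mu$. On a shortest path from $a$ or $a'$ to $x$, let $z_h$ be the vertex $h$ hops before $x$. For $\ell/100\le h\le h'\le2h$, apply \eqref{eq:meso} to the triangle $x,z_h,z_{h'}$. Its angle at $x$ is $O(\varepsilon)$. Summing over $O(\log n)$ scales shows that $x-z_h$ has direction $e+O(\varepsilon^{1/4})$ for all $h\ge\ell/100$. The remaining vertices are within distance $\ell/50$ of $x$. So all these paths lie in the half-space
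\begin{equation}\label{eq:half}
\{z:\ e\cdot z\le e\cdot x+\ell/10\}.
\end{equation}
By \eqref{eq:meso}, so do the shortest paths from $a$ to $a'$.

Let $\mathcal A$ be the deterministic set of $j$-admissible pairs of points $(y,x)$ with $x$ in the ball just described and with direction within $C\varepsilon^{1/4}$ of $e$. Let $W(y,x)$ be the indicator that $a,a'$ are anchored and linked and that $(y,x)\in\mathcal S(a,a')$. W.o.p.\ $W$ vanishes outside $\mathcal A$; admissibility follows from Theorem~\ref{th:sp} at scale $\ell$. If $a,a'$ are anchored and linked, then by \eqref{eq:meso} every anchored $x$ within distance $\varepsilon H/10$ of $a'+(1-\varepsilon/2)He/\mu$ occurs in a selected pair. So by (R2),
\begin{equation}\label{eq:many}
|\mathcal S(a,a')|\gtrsim(\varepsilon H)^d .
\end{equation}

\emph{Distant probes are uncorrelated.} For pairs of vertices in $\mathcal A$ put
\[
\zeta(y,x)=W(y,x)\bigl(Q_j(y,x)-\E_UQ_j(y,x)\bigr),\qquad U=U(y,x).
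\]
Add two pairs $(y,x),(y',x')\in\mathcal A$ with $|x-x'|>\ell^2$ to the process, ordered so that $e\cdot x'\le e\cdot x$. The target $U$ of $(y,x)$ lies in $\{z:e\cdot z\ge e\cdot x+\ell/3\}$. Resample it. W.o.p., both before and after resampling, all shortest paths that determine $W(y,x)$ and $W(y',x')$ lie in the half-space \eqref{eq:half}, where the graph is unchanged. So both indicators are unchanged. The other factor of $\zeta(y',x')$ depends, up to a negligible error, only on the points within distance $O(\ell w)$ of $x'$. Since $\E_U(Q_j-\E_UQ_j)=0$, the expectation of $\zeta(y,x)\zeta(y',x')$ is negligible.

The expected number of remaining pairs of pairs is $O(\ell^CH^d)$. The Mecke formula therefore gives $\E(\sum\zeta)^2=O(\ell^CH^d)$. Divided by the bound in \eqref{eq:many}, the sum $\sum\zeta$ has $L^2$ norm
\[
\lesssim\ell^C\varepsilon^{-d}H^{-d/2}=O(r^{d/2-1/20}).
\]
This is $O(r^{7/5})$, \emph{because $d\ge3$}. By Chebyshev's inequality the contribution of $\sum\zeta$ to $S(a,a')$ is at most $r^{6/5}$, with probability $1-O(r^{2/5})$.

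\emph{The conditional means.} Apply Lemma~\ref{lem:mean} to each pair in $\mathcal A$. By the Mecke formula $\E\sum\xi=O(r^2\ell^CH^d)$. By \eqref{eq:many} and Markov's inequality, these errors also contribute at most $r^{6/5}$, with probability $1-O(r^{2/5})$. For pairs in $\mathcal A$ we have $\gamma_x\cdot u=\gamma_a\cdot e+O(r\varepsilon^{1/4}+r^2H)$. Altogether
\[
S(a,a')=\alpha+\sqrt k\,\beta\,\gamma_a\cdot e+O(r^{1+c}).
\]
The same holds for $S(a',a)$ with $-e$ in place of $e$. Now use \eqref{eq:meso} and the expansion $\log p(a')-\log p(a)=|a'-a|\,\gamma_a\cdot e+O(r^2H^2)$.
\end{proof}

The algorithm has to stay away from a boundary that it cannot see. It finds the boundary by looking for dead ends.

\begin{lemma}[Removing the boundary]\label{lem:trim}
Let $\rho=r^{\sigma-1}$ with $0<\sigma<1/2$ fixed. One can compute from $G_n$, in polynomial time, a set $V(\rho)$ with the following properties w.o.p. It consists of anchored vertices of depth at least $\rho/2$, and it contains all anchored vertices of depth at least $3w\rho$.
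\end{lemma}

\begin{proof}
By (R1)--(R3), the anchored vertices of depth at least $w^C$ lie in one component of size $\gtrsim n$, and all other components have size $\lesssim rn$. We work in this largest component. Let $t=r^{-1/(100d)}$ and $(h_1,h_2,h_3)=(t^{20},t^{21},t^{22})$. Flag a vertex $x$ if, for some $y$ with $h_2\le D(y,x)\le2h_3$, fewer than $h_2^d/\sqrt t$ vertices $z$ satisfy
\begin{equation}\label{eq:flag}
D(x,z)\le h_2,\qquad D(y,z)\ge D(y,x)+h_2/2 .
\end{equation}

Suppose that $x$ has depth at least $t^{23}$. Theorem~\ref{th:sp} applies with error $O(h_3^{3/4})=o(h_2)$. So \eqref{eq:flag} holds for all anchored vertices in the ball of radius $h_2/10$ centered $3h_2/4$ beyond $x$, as seen from $y$. There are $\gtrsim h_2^d$ of them, and $x$ is not flagged.

Next fix a boundary point. Take anchored vertices $x$ and $y$ within distance $w$ of the points of depth $2h_1$ and $h_3$ on its inward normal. Cut curves and paths into pieces of length $h_1/w^C$. Theorem~\ref{th:sp} then compares hops with lengths, up to a relative error $h_1^{-1/5}$, as long as the depth is at least $h_1/2$. Consider a vertex $z$ of depth at least $h_1$ with $D(x,z)\le h_2$. It is within distance $h_2w$ of $x$. In boundary normal coordinates we obtain
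\[
D(y,z)\le\mu h_3+O(h_1+h_3h_1^{-1/5}+h_2^2w^2/h_3),\qquad D(y,x)=\mu h_3+O(h_1+h_3h_1^{-1/5}).
\]
The errors are $o(h_2)$, so $z$ violates \eqref{eq:flag}. By (R1), the number of vertices of depth below $h_1$ within $h_2$ hops of $x$ is $\lesssim h_1h_2^{d-1}=h_2^d/t$. Hence $x$ is flagged.

Delete all vertices within $\rho$ hops of a flagged vertex, and let $V(\rho)$ be the largest remaining component. By the same comparison of hops and lengths, all vertices with depth in $[h_1,\rho/2]$ are deleted, and no edge crosses this collar. No vertex of depth above $2w\rho$ is deleted. So by (R2) and (R3), the anchored vertices of depth at least $3w\rho$ remain connected. There are $\gtrsim n$ of them, while the other components have size $\lesssim r\rho n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\hat V=V(r^{\nu/4-1})$. Part 1 follows from Lemma~\ref{lem:trim} and (R2).

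The \emph{landmarks} are those among the first $\lceil r^{-2d\nu}\rceil$ vertices that lie in $V(r^{\nu/2-1})$. By a union bound, with probability $1-O(r^{1/4})$ the estimate of Proposition~\ref{pr:increment} holds for all linked pairs of landmarks. A ball of radius $H/100$ at depth at least $r^{\nu/4-1}/4$ contains $\gtrsim r^{d\nu}n$ anchored vertices. The labels are exchangeable, so w.o.p.\ each such ball contains a landmark.

For $v\in\hat V$, let $a(v)$ be a landmark nearest to $v$ in hops. Then $\log p(a(v))=\log p(v)+O(rHw)$. Any two vertices of $\hat V$ are joined by a curve of length $O(1/r)$ and depth at least $r^{\nu/4-1}/2$. Choose landmarks along it with gaps at most $H/10$. Consecutive ones are both linked to a landmark at distance about $3H/4$. So any two of the $a(v)$ are joined by a chain of $O(1/(rH))$ linked pairs.

Fix $v_0\in\hat V$. Let $g(v)$ be the sum of $I$ along a shortest chain of linked landmarks from $a(v_0)$ to $a(v)$. Each link has error $O(r^{1+c}H)$. After decreasing $c$ we get, uniformly in $v$,
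\[
g(v)=\log p(v)-\log p(v_0)+O(r^c).
\]
Output $\hat p(v)=\exp(g(v)-\max_{\hat V}g)$. Part 2 follows from part 1 and $\max p=1$, after decreasing $c$ once more.
\end{proof}

\section{No density recovery in dimension two}

Let $\mathbb D\subset\mathbb C$ be the unit disc. The maps $\varphi_t(z)=(z+\tanh t)/(1+z\tanh t)$ form a group of automorphisms of $\mathbb D$. Let $p_t$ be the image of the uniform density $p_0$ under $\varphi_t$. It is smooth and positive, and it is not constant for $t\ne0$.

\begin{theorem}[Impossibility in the plane]\label{th:two}
Let $P_{n,t}$ be the law of the directed $\knn$ graph on $n$ points drawn from $p_t$. For every $k$ there is $C_k$ such that
\[
\|P_{n,t}-P_{n,0}\|_{\mathrm{TV}}\le C_k|t|\qquad\text{for all }n\ge k+5\text{ and }|t|\le1 .
\]
\end{theorem}

So for a small fixed $t\neq0$, no test distinguishes $p_t$ from $p_0$ much better than a coin, however large $n$ is. An estimator as in Theorem~\ref{th:main} would give a consistent test, and so would an estimator that is consistent up to a common factor on nine tenths of the vertices.

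To prove the theorem we bound the Fisher information of the graph. We first express the derivative in $t$ as a flux. We have
\[
|\varphi_\tau(z)-\varphi_\tau(v)|=|z-v|\,|\varphi_\tau'(z)|^{1/2}|\varphi'_\tau(v)|^{1/2}.
\]
So a graph with law $P_{n,t+\tau}$ is obtained by sampling from $p_t$ and letting each $v$ rank the other points $z$ by $|z-v|/|1+z\tanh\tau|$.

Dilate the plane by $\sqrt n$. Let $\mathbb D_n$ be the dilated disc and $\tilde p\asymp1/n$ the dilated density. Fix an index $i$, and let $Y$ be the sample without $X_i$. For $v\in Y$, let $b_v$ be the $k$-th neighbor of $v$ in $Y$, let $\rho_v=|b_v-v|$, and let $S_v$ be the circle about $v$ through $b_v$. Under the modified ranking, a point $X_i=z$ near $S_v$ precedes $b_v$ when
\[
|z-v|<\rho_v+\tau n^{-1/2}h_v(z)+O(\tau^2),\qquad h_v(z)=\rho_v\operatorname{Re}(z-b_v).
\]
For fixed $n$, with probability $1-o(\tau)$ the modification exchanges at most one $k$-th neighbor with a $(k+1)$-th neighbor, since distinct ties define distinct hypersurfaces. Each exchange is seen from both of the exchanged points. Hence, for every function $f$ of the graph,
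\begin{equation}\label{eq:flux}
\frac{d}{dt}\E f=\frac1{2\sqrt n}\sum_i\E\sum_{v\in Y}\int_{S_v\cap\mathbb D_n}h_v\,(f_{\rm in}-f_{\rm out})\,\tilde p\,ds .
\end{equation}
Here $f_{\rm in}$ and $f_{\rm out}$ are the values of $f$ when $X_i$ is just inside and just outside $S_v$.

Given $Y$, partition $\mathbb D_n$ into \emph{cells}, the sets of positions of $X_i$ that give the same graph. A cell is specified by the $k$ nearest points of $Y$ and by the sides of the circles $S_v$. Its \emph{flux} is the coefficient of its value of $f$ in the inner sum of \eqref{eq:flux}. Let $\Psi(z;Y)$ be the flux of the cell of $z$, divided by the $\tilde p$-measure of that cell. With $\Psi_i=\Psi(X_i;Y)$ we get
\begin{equation}\label{eq:score}
\frac d{dt}\E f=\frac1{2\sqrt n}\,\E\Bigl[f\sum_i\Psi_i\Bigr],\qquad\int\Psi(z;Y)\,\tilde p(z)\,dz=0 .
\end{equation}
The danger is that thin cells make $\Psi$ large. The next lemma controls this.

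\begin{lemma}[Thin cells]\label{lem:cells}
For every unit square $K$ that meets $\mathbb D_n$,
\[
\E\int_K\Bigl(\Psi(z;Y)^2+\sum_{y\in Y}\bigl(\Psi(z;Y)-\Psi(z;Y\setminus y)\bigr)^2\Bigr)dz\le C_k .
\]
\end{lemma}

\begin{proof}
\emph{Localization.} Let $o$ be the center of $K$. Let $R\ge100$ be the least integer such that, for every integer $R'\ge R$, each disc of radius $R'/100$ centered in $\mathbb D_n\cap B(o,R')$ has at least $k+3$ points of $Y$. By Chernoff bounds $R$ has Gaussian tails, uniformly in $n$. Let $N=1+\#(Y\cap B(o,2R))$.

Both for $Y$ and for each $Y\setminus y$, the cells meeting $K$ lie in $B(o,R)$, and every $S_v$ whose disc meets this ball has $v,b_v\in B(o,2R)$. Removing a point outside $B(o,2R)$ does not change $\Psi$ on $K$. The boundaries of these cells lie on at most $M=N^2$ curves: the circles $S_v$ just mentioned, the bisectors of pairs of points in $B(o,2R)$, and $\partial\mathbb D_n$. The other curves cut each $S_v$ into at most $2M$ arcs. Each arc has a single cell on either side. By Cauchy--Schwarz, it suffices to bound
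\begin{equation}\label{eq:ratio}
\Bigl(\int_J|h_v|\,ds\Bigr)^2\Big/\operatorname{area}(\text{cell})
\end{equation}
for an arc $J$ and an adjacent cell meeting $K$, at the price of a power of $N$.

\emph{The area next to an arc.} Write $b=b_v$ and $\rho=\rho_v$. Parametrize $S_v$ by the angle $\phi$, with $b$ at $\phi=0$. Let $J$ have angular length $\lambda$, and put $\sigma=\max_J|\sin(\phi/2)|$. The numerator of \eqref{eq:ratio} is at most $4\rho^6\sigma^2\lambda^2$.

Each other curve is the zero set of a function $g$ with $|\nabla g|\le8R$ on the cell. We take $|z-v'|^2-\rho_{v'}^2$ for a circle, the signed distance for a bisector, and $(|z|^2-n)/(2\sqrt n)$ for the boundary. From each point of $J$ a radial segment of length $\min\{\rho/2,\min_g|g|/(8R)\}$ extends into the cell. Therefore
\begin{equation}\label{eq:area}
\operatorname{area}(\text{cell})\ge c\rho\int_J\min\bigl\{\rho,\ \min_g|g(\phi)|/R\bigr\}\,d\phi .
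\end{equation}
On $S_v$ we have $g(\phi)=c_0+c_1\cos(\phi-\phi_0)$. Put $\disc g=|c_1^2-c_0^2|$. Then
\[
|\{\phi:|g(\phi)|<\eta\}|\le C\eta\,(\disc g)^{-1/2}.
\]
To check this, scale to $|c_1|=1$ and put $\epsilon=|1-|c_0||$. If $\epsilon\le1$, the measure is $O(\eta/\sqrt\epsilon)$ for $\eta<\epsilon/2$ and $O(\sqrt\eta)$ otherwise. If $\epsilon>1$, the set is empty unless $\eta>|c_0|/2$. It follows that $|g|\ge c\lambda(\disc g)^{1/2}/M$ outside a set of measure $\lambda/(2M)$.

For a circle $S_{v'}$ with $b_{v'}=b$ we need a different bound. Here
\[
|g(\phi)|=4\rho\,|v-v'|\,|\sin(\phi/2)|\,|\sin(\phi/2-\phi_0)|.
\]
Outside a subset of $J$ of measure $\lambda/(2M)$, the two sines are at least $c\sigma/M$ and $c\lambda/M$ in absolute value.

All these bounds hold together on half of $J$. By \eqref{eq:area}, the ratio \eqref{eq:ratio} is at most $C(NR)^C\Theta$, where
\[
\Theta=1+\sum|v-v'|^{-1}+\sum\rho^5(\disc g)^{-1/2}.
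\]
The second sum excludes circles through $b$. We let both sums run over all choices of the defining points in $Y\cap B(o,2R)$, so that the same $\Theta$ serves for $Y$ and for every $Y\setminus y$.

\emph{Integrability.} We claim that for fixed $R$, the $3/2$-th power of each term has Lebesgue integral at most $CR^C$ over the positions of its defining points. This is clear for $|v-v'|^{-1}$. For the other terms we use that the squared distance to a fixed point has constant density in the plane, and that
\[
\int_\R|(\xi-A)(\xi-B)|^{-3/4}\,d\xi=C|A-B|^{-1/2}.
\]
\begin{itemize}
\item \emph{Circle about $v'\ne v$ through $b'\ne b$.} With $s=|v-v'|$ and $\rho'=|b'-v'|$, we have $\disc g=|((\rho+s)^2-\rho'^2)(\rho'^2-(\rho-s)^2)|$. If $b'\ne v$, integrating over $b'$ leaves $C\rho^{15/2}(\rho s)^{-1/2}$, which is integrable, also when $v'=b$. If $b'=v$ and $v'\ne b$, then $\disc g=\rho^2|4s^2-\rho^2|$ and we integrate over $v'$. If $b'=v$ and $v'=b$, then $\disc g=3\rho^4$.
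\item \emph{Bisector of $a'$ and $b'$.} Here $\disc g=|\rho^2-s^2|$, where $s$ is the distance from $v$ to the line. If $b\notin\{a',b'\}$, integrate over $b$. If $\{a',b'\}=\{b,v\}$, then $\disc g=3\rho^2/4$. If $a'=b$ and $b'\ne v$, then $\rho^2-s^2$ is affine in the coordinate of $v$ normal to the line, with slope $|b-b'|$. Integrating over $v$ leaves at most $CR^C|b-b'|^{-3/4}$.
\item \emph{The boundary.} Here $4n\disc g=|((\sqrt n+|v|)^2-\rho^2)(\rho^2-(\sqrt n-|v|)^2)|$, and we integrate over $b$. If $R\le\sqrt n/8$, the first factor is at least $n/2$. Otherwise powers of $n$ are bounded by powers of $R$, and we are left with $CR^C|v|^{-1/2}$.
\end{itemize}
This proves the claim. The factorial moment densities of $Y$ are bounded, since $\tilde p=O(1/n)$. For each possible value of $R$, apply H\"older's inequality with exponents $3/2$ and $3$. Summing with the Gaussian tails of $R$ gives $\E[(NR)^C\Theta]=O(1)$.
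\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
For $i\ne j$, let $\Psi_i^{(j)}$ be $\Psi_i$ computed without $X_j$. By \eqref{eq:score}, both $\Psi_i$ and $\Psi_i^{(j)}$ have mean zero when integrated over $X_i$ alone. Since $\Psi_j^{(i)}$ does not depend on $X_i$, and likewise with $i,j$ exchanged,
\[
\E\Psi_i\Psi_j=\E(\Psi_i-\Psi_i^{(j)})(\Psi_j-\Psi_j^{(i)})\le\E(\Psi_i-\Psi_i^{(j)})^2 .
\]
Sum Lemma~\ref{lem:cells} over $O(n)$ squares and use $\tilde p=O(1/n)$. This gives $\E\Psi_i^2+\sum_{j\ne i}\E(\Psi_i-\Psi_i^{(j)})^2=O(1)$, and hence $\E(\sum_i\Psi_i)^2=O(n)$. By \eqref{eq:score} and Cauchy--Schwarz, $|\frac d{dt}\E f|\le C_k$ whenever $|f|\le1$ and $|t|\le1$. Integrating over $t$ completes the proof.
\end{proof}

\section{Consequences in applications}

\subsection{Weight assignment}

\citet{AL12} ask for edge weights whose shortest path distance converges to a prescribed density based distance. Their weights use the lengths of the edges and a growing $k$. For $d\ge3$ neither is needed.

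\begin{corollary}[Weights from the adjacency matrix]\label{cor:weights}
In the setting of Theorem~\ref{th:main}, let $f=\tilde f\circ p$, where $\tilde f$ is positive and continuous on $(0,1]$. Give each edge $vv'$ inside $\hat V$ the weight
\[
\frac r\mu\,\frac{\tilde f(\bar p)}{\bar p^{\,1/d}},\qquad\bar p=\frac{\hat p(v)+\hat p(v')}2,
\]
and delete all other edges. Then the weighted shortest path distance converges to $D_f$ in probability, uniformly over vertices of the largest component at geodesic distance at least $2n^{-c}$ from the boundary.
\end{corollary}

\begin{proof}
Let $h=\lceil r^{-1/2}\rceil$. Along a path of $O(h)$ hops in $\hat V$ starting at $v$, all weights are $(1+o(1))rf(v)/(\mu q(v))$. By Theorem~\ref{th:sp}, the ends of a path of $h$ hops have $D_q$-distance at most $(1+o(1))rh/\mu$. So their $D_f$-distance is at most $1+o(1)$ times the weight of the path. Cutting an arbitrary path into such pieces gives the lower bound, up to an error $O(rhw)$ from the last piece.

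For the upper bound, take a curve of $f$-length $D_f+o(1)$ that stays at geodesic distance at least $2n^{-c}$ from the boundary. By (R2) we can choose anchored vertices along it at $D_*$-spacing $h+O(w)$. Join them by shortest paths. These stay in $\hat V$, and by Theorem~\ref{th:sp} their total weight is at most $D_f+o(1)$.
\end{proof}

\subsection{Isomap and semi-supervised learning}

With $\tilde f=1$ the limit is the geodesic distance, which is the input that Isomap needs \citep{TSL00}. On a convex domain it is the Euclidean distance, so the points themselves are recovered up to a similarity. For $d\ge3$, the distortion of Isomap on unweighted $\knn$ graphs can therefore be removed without returning to the data. With decreasing $\tilde f$ we obtain distances that favor dense regions, as used in semi-supervised learning by \citet{SO05}.

\section{Conclusions and outlook}

In dimension three and higher, a sufficiently large constant number of unweighted, undirected neighbors retains the density and the geometry of a sample. The information is absent from the limit of the shortest path distance. It sits in a fraction of order $n^{-1/d}$ of the edges, and shortest paths serve to steer the probes that find it. In dimension two the same signal is only as large as the noise, and no method can recover the density.

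Our estimator proves that recovery is possible, and we have not tried to make it practical. The constant $k_0(d)$ is not explicit and the exponent $c(d)$ is small. We do not know whether every $k$ for which the graph percolates suffices. The count in the Introduction suggests that the best rate in smooth parametric families is $n^{1/d-1/2}$ when the limit distance carries no information. It also remains open whether a simpler statistic, such as the stationary distribution used by \citet{HSJ15}, becomes consistent for fixed $k$ after smoothing and calibration.

\end{document}
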